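\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Sol}{{\rm Sol}}

\title{On the Critical Predictor Gain of Continuous Korpelevich Dynamics for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korpelevich's method solves monotone variational inequalities (VIs) by evaluating the mapping at a predicted point. In a recent continuous-time version, the predictor and the corrector are two states that evolve at the same speed. We ask how much faster the predictor must be for the prediction to work. Let $\kappa$ be the ratio of the two speeds, $\alpha$ the stepsize, and $L$ the Lipschitz constant of the mapping. We first show that the dynamics solves all unconstrained VIs with a Minty solution if and only if $\kappa>1$ and $\alpha L<1$. We then prove that the same condition is necessary and sufficient for solvable monotone VIs on closed convex sets. The answer changes when constraints and non-monotonicity occur together. For constrained VIs with a Minty solution and $\alpha L<1$, the critical ratio is strictly larger than $1+\alpha L$, is at most $4$, and equals $1+\alpha L+O((\alpha L)^3)$. Above the thresholds, a scaled dynamics is fixed-time stable if the solution set is compact, consists of Minty solutions, and admits a global error bound. This covers every matrix game.
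\end{abstract}

\section{Introduction}
Differential equations have long been used to solve variational inequalities (VIs). The basic one is the projection flow $\dot x=\Pi_K[x-\alpha F(x)]-x$. For a solvable monotone VI its trajectories are bounded, but they may cycle \cite{liang,xia}. In discrete time, Korpelevich \cite{korp} obtained convergence by evaluating $F$ at a predicted point. Continuous methods based on this idea, such as the feedback processes of Antipin \cite{antipin} and the forward-backward-forward flow \cite{bot}, compute the prediction instantaneously.

Arefizadeh, Garg and Nedi\'c \cite{agn} recently made the predictor a state of its own. Their system is the case $\kappa=1$ of
\begin{equation}\label{sys}
\dot y=\kappa\big(\Pi_K[x-\alpha F(x)]-y\big),\qquad
\dot x=\Pi_K[x-\alpha F(y)]-x .
\end{equation}
We call $\kappa>0$ the \emph{predictor gain}. The evaluations of $F$ in \eqref{sys} are not nested, and both states remain feasible. In \cite[Theorems 4 and 5]{agn}, exponential stability and, after scaling, fixed-time stability are obtained for $L$-Lipschitz mappings that are quasi-strongly monotone with a modulus $\eta$, when $\alpha<\min\{\eta/L^2,1/(2L)\}$. Earlier fixed-time results for the projection flow assume strong monotonicity or strong pseudomonotonicity \cite{garg}. Under such assumptions no prediction is needed. They therefore leave open whether a predictor that lags behind its target is of any use.

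Two related lines of work do not settle this question. Two-stepsize extragradient methods \cite{hsieh} recompute the predictor at every iteration, so it has no lag. The heavy anchor and golden ratio flows \cite{gadjov,kg} do have a second state, and they converge for unconstrained monotone problems, but they evaluate $F$ at one state only. Constraints are an obstacle there too: the appendix of \cite{kg} shows that the quadratic Lyapunov function can increase once a projection is inserted.

In this paper, we study how large the gain in \eqref{sys} must be. Our contributions are:

\noindent(1) {\it Unconstrained VI.} For $\kappa=1$ the lag cancels the prediction, and \eqref{sys} reduces to the projection flow on the invariant set $\{x=y\}$ (Proposition~\ref{collapse}). The system solves all unconstrained VIs with a Minty solution if and only if $\kappa>1$ and $\alpha L<1$ (Theorem~\ref{uncon}).

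\noindent(2) {\it Constrained monotone VI.} The same condition is necessary and sufficient for solvable monotone VIs on closed convex sets (Theorem~\ref{mono}). Thus, an arbitrarily small speed advantage recovers the whole stepsize range of the discrete method.

\noindent(3) {\it Constrained non-monotone VI.} If only a Minty solution is assumed and $\alpha L<1$, the critical gain $\kappa^*$ satisfies
\[
1+\alpha L<\kappa^*\le\min\Big\{4,\ \frac1{1-\alpha L},\ 1+\alpha L+C_0(\alpha L)^3\Big\}
\]
with an absolute constant $C_0$ (Theorems~\ref{minty} and~\ref{spiral}). The discrete method converges on both classes for $\alpha L<1$, so this separation is caused by the lag.

\noindent(4) {\it Fixed-time stability.} Above these thresholds, the scaling factor of \cite{agn} gives fixed-time stability if the solution set is compact, consists of Minty solutions, and admits a global error bound (Theorem~\ref{fxts}).

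Section~\ref{prelim} states the problem and develops the Lyapunov framework. Sections~\ref{secun} and~\ref{seccon} treat unconstrained and constrained VIs. Section~\ref{disc} compares our assumptions with those of \cite{agn}, and Section~\ref{concl} concludes.

\section{Problem Statement and Preliminaries}\label{prelim}
\textit{Notations}: The norm $\|\cdot\|$ and the inner product $\ip\cdot\cdot$ are Euclidean. Throughout, $K\subseteq\R^m$ is nonempty, closed and convex, and $\Pi_K$ is the projection on $K$. The mapping $F:K\to\R^m$ is $L$-Lipschitz, and $\alpha,L,\kappa>0$. We set
\[
f=\alpha F,\qquad \ell=\alpha L,\qquad \eps=1/\kappa,\qquad \theta=1-\eps,\qquad \delta=\kappa-1=\theta/\eps .
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. Statements about all VIs in a class refer to all dimensions $m$.

\begin{defn}
A point $x^*\in K$ is a solution of {\rm VI}$(K,F)$ if $\ip{F(x^*)}{y-x^*}\ge0$ for all $y\in K$. It is a Minty solution if $\ip{F(y)}{y-x^*}\ge0$ for all $y\in K$.
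\end{defn}

Let $\Sol(K,F)$ be the solution set, and let $E=\{(x^*,x^*)\mid x^*\in\Sol(K,F)\}$. The solutions are the zeros of $F^{\rm nat}(x)=x-\Pi_K[x-f(x)]$. Every Minty solution is a solution. The converse holds if $F$ is monotone, i.e., $\ip{F(x)-F(y)}{x-y}\ge0$ on $K$; see \cite{fp}.

System \eqref{sys} has a unique trajectory in $K\times K$, defined for all $t\ge0$, from every point of $K\times K$. Indeed, replacing $F$ by $F\circ\Pi_K$ gives a globally Lipschitz system. Variation of constants then expresses $x(t)$ and $y(t)$ as averages of points of $K$, as in \cite[Lemma 3]{agn}.

\begin{defn}
System \eqref{sys} \textbf{solves} {\rm VI}$(K,F)$ if every trajectory in $K\times K$ is bounded and satisfies $\dist((x(t),y(t)),E)\to0$.
\end{defn}

With a state $(x,y)\in K\times K$ we associate two projections and their normal vectors,
\[
p=\Pi_K[x-f(x)],\quad q=\Pi_K[x-f(y)],\quad n_p=x-f(x)-p,\quad n_q=x-f(y)-q .
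\]
They satisfy
\begin{equation}\label{normal}
\ip{n_p}{p-k}\ge0,\qquad \ip{n_q}{q-k}\ge0\qquad\hbox{for all }k\in K.
\end{equation}
We also use the differences
\[
u=y-x,\quad v=q-x,\quad w=p-y,\quad d=p-q,\quad n=n_p-n_q,\quad e=u-d=v-w,
\]
and the nonnegative scalars
\[
P=\ip{n_p}{w},\qquad Q=\ip{n_q}{v},\qquad \Phi=\|u\|^2+\|v\|^2+P+Q .
\]
In this notation, \eqref{sys} gives
\begin{equation}\label{kin}
\dot x=v,\qquad \eps\dot y=w,\qquad z:=\eps\dot u=\theta v-e .
\end{equation}
Along a trajectory, all these quantities are locally Lipschitz in $t$, and relations involving their derivatives are meant for almost all $t$. We write $a=\frac{d}{dt}f(x)$ and $b=\frac{d}{dt}f(y)$.

\begin{lem}\label{facts}
The following relations hold along every trajectory.
\begin{itemize}
\item[(a)] $\Delta:=f(y)-f(x)=d+n$, and the vectors $d$, $n$ and $d\pm n$ have norm at most $\ell\|u\|$.
\item[(b)] $\|a\|\le\ell\|v\|$ and $\|b\|\le\ell\|v+\kappa z\|$. If $F$ is monotone, then $\ip av\ge0$ and $\ip bw\ge0$.
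\item[(c)] $\ip{\dot n_p}{\dot p}\ge0$ and $\ip{\dot n_q}{\dot q}\ge0$, where $\dot p+\dot n_p=v-a$ and $\dot q+\dot n_q=v-b$.
\item[(d)] $\dot P=\ip{\dot n_p}{w}-\kappa P$ and $\dot Q=\ip{\dot n_q}{v}-Q$.
\end{itemize}
\end{lem}
\begin{proof} See Appendix~\ref{apfacts}. \end{proof}

For a locally Lipschitz function $W:K\times K\to\R$ and a point $x^*\in K$, define
\[
\D W=\frac{d}{dt}\Big(\frac12\|x-x^*\|^2+W\Big)+\ip{f(y)}{y-x^*}.
\]
Since $v+f(y)=-n_q$, we have
\begin{equation}\label{base}
\D W=\dot W-\ip uv-\ip{n_q}{y-x^*}\le \dot W-\ip uv+\ip{n_q}{q-y},
\end{equation}
where the inequality follows from \eqref{normal}. The last term is nonnegative, and it is the main difficulty in the constrained case.

\begin{defn}\textbf{Storage function}:
A locally Lipschitz function $W$ is a storage function for \eqref{sys} if there are $c,C>0$ such that $c\|u\|^2\le W\le C\Phi$ on $K\times K$ and, along every trajectory,
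\[
\D W\le-c\,(\|u\|^2+\|v\|^2)\qquad\hbox{for almost all $t$ and all }x^*\in K.
\]
\end{defn}

The upper bound $W\le C\Phi$ is immediate for all the functions below. Each is a linear combination of $P$, $Q$ and inner products of vectors of norm at most $C(\|u\|+\|v\|)$.

\begin{lem}\label{storage}
Suppose that \eqref{sys} has a storage function.
\begin{itemize}
\item[(a)] If a Minty solution exists, then \eqref{sys} solves {\rm VI}$(K,F)$. If, in addition, all solutions are Minty solutions, then every trajectory converges to a point of $E$.
\item[(b)] There is a storage function $\widetilde W$ with $c\Phi\le\widetilde W\le C\Phi$ and $\D\widetilde W\le-c\Phi$. The new constants depend only on the old ones, $\ell$ and $\kappa$.
\end{itemize}
\end{lem}
\begin{proof} See Appendix~\ref{apstorage}. \end{proof}

\section{Unconstrained VI}\label{secun}
We begin with an observation on equal speeds, which holds for every $K$.

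\begin{prop}\label{collapse}
Let $\kappa=1$. Then $\|u(t)\|\le\|u(0)\|\exp(-(1-\ell)t)$. In particular, if $y(0)=x(0)$, then $y(t)=x(t)$ for all $t\ge0$, and $x(\cdot)$ is a trajectory of the projection flow.
\end{prop}
\begin{proof}
By \eqref{kin} and Lemma~\ref{facts}(a), $\ip u{\dot u}=-\ip u{u-d}\le-(1-\ell)\|u\|^2$.
\end{proof}

\begin{thm}\label{uncon}
If $\kappa>1$, $\alpha L<1$ and $K=\R^m$, then \eqref{sys} has a storage function, so it solves {\rm VI}$(\R^m,F)$ whenever a Minty solution exists. If $\kappa\le1$ or $\alpha L\ge1$, then there is a linear, monotone, $L$-Lipschitz mapping on $\R^2$ whose VI is not solved by \eqref{sys}.
\end{thm}
\begin{proof}
Here $n_p=n_q=0$ and $\dot v=-b$. For any $\kappa\ne1$, relations \eqref{kin} and \eqref{base} give
\begin{equation}\label{unid}
\D\Big(\frac1{2\delta}\|u\|^2\Big)=\frac1\theta\ip uz-\ip uv=-\frac1\theta\ip ue .
\end{equation}
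Let $\kappa>1$ and $\ell<1$. For $\tau>0$, put
\[
W=\frac1{2\delta}\|u\|^2-\tau\ip uv+\delta\tau^2\|v\|^2\ \ge\ \frac1{4\delta}\|u\|^2 .
\]
Using $\dot u=\delta v-\kappa e$, $\|e\|\le2\|u\|$ and $\|b\|\le C(\|u\|+\|v\|)$, we obtain
\[
\D W\le-\frac{1-\ell}\theta\|u\|^2-\tau\delta\|v\|^2+C\tau\|u\|(\|u\|+\|v\|)+C\tau^2(\|u\|^2+\|v\|^2),
\]
with $C$ independent of $\tau$. This form is negative definite for small $\tau$, so $W$ is a storage function.

If $\ell\ge1$, take $F(x)=x/\alpha$. Every point $(x,0)$ is then an equilibrium, while $E=\{(0,0)\}$.

If $\kappa\le1$, take $F(x_1,x_2)=L(-x_2,x_1)$, whose only zero is $x^*=0$, and let $y(0)=x(0)\ne0$. For $\kappa=1$, the point $x(t)$ moves on a circle by Proposition~\ref{collapse}. For $\kappa<1$, we have $\theta,\delta<0$, $\ip{f(y)}y=0$ and $\ip ue=\|u\|^2$. By \eqref{unid}, the function $\|x\|^2+\|u\|^2/\delta$ is nondecreasing. Hence $\|x(t)\|\ge\|x(0)\|$ for all $t$.
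\end{proof}

\section{Constrained VI}\label{seccon}
To compensate for the last term in \eqref{base}, we use the functions
\[
W_\gamma=\eps\Big(P+\frac12\|w\|^2\Big)+\gamma Q,\qquad 0\le\gamma\le1 .
\]
When $y=x$, the function $W_0/\eps$ is the regularized gap function of Fukushima \cite{fuk}, which underlies the classical analysis of the projection flow \cite{xia}.

\begin{lem}\label{basic}
For $0\le\gamma\le1$,
\begin{equation}\label{B1}
\D W_\gamma\le-\ip{\eps a+z}{w}-(1-\gamma)\ip nv+\gamma\ip{\dot n_q}v+\ip u{n-v}.
\end{equation}
Let $\kappa>1$, and define $U_\gamma=W_\gamma+\frac1{2\delta}\|u\|^2$, $e_\pm=e\pm n$ and $c_0=\frac{1-\ell^2}{2\theta}$. Then
\begin{equation}\label{B2}
\D U_\gamma+c_0\|u\|^2\le-\ip{\eps a+z}{w}-(1-\gamma)\ip nv+\gamma\ip{\dot n_q}v-\frac{1+\theta}{4\theta}\|e_-\|^2-\frac{\eps}{4\theta}\|e_+\|^2 .
\end{equation}
\end{lem}
\begin{proof}
We have $q-y=w-d=v-u$. By \eqref{normal}, $\ip{n_p}d\ge0$ and $\ip{n_p}{u+w}=\ip{n_p}{p-x}\ge0$. This gives two bounds:
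\begin{align*}
\ip{n_q}{q-y}&=\ip{n_p}{w-d}-\ip n{v-u}\le P+\ip nu-\ip nv,\\
\ip{n_q}{q-y}&=Q+\ip nu-\ip{n_p}u\le P+\ip nu+Q.
\end{align*}
Since $n_p+w=-f(x)-u$, Lemma~\ref{facts}(d) yields
\[
\dot W_\gamma=-P-\ip{\eps a+z}w+\gamma\ip{\dot n_q}v-\gamma Q .
\]
Averaging the two bounds with weights $1-\gamma$ and $\gamma$, and using \eqref{base}, proves \eqref{B1}.

Adding $\frac1{2\delta}\|u\|^2$ changes the term $\ip u{n-v}$ into $-\frac1\theta\ip u{e-\theta n}$, where
\begin{equation}\label{convex}
e-\theta n=\frac{1+\theta}2e_-+\frac\eps2e_+ .
\end{equation}
By Lemma~\ref{facts}(a), $\|u-e_\pm\|\le\ell\|u\|$. Equivalently, $2\ip u{e_\pm}\ge\|e_\pm\|^2+(1-\ell^2)\|u\|^2$, and \eqref{B2} follows.
\end{proof}

\begin{lem}\label{large}
If $\kappa>1$ and $\ell<1$, then
\[
\D U_0+c_0\|u\|^2\le-\frac{\theta(1-2\eps^2)\|v\|^2+2\eps(1+\eps\theta)\ip av}{2(2-\eps^2)} .
\]
\end{lem}
\begin{proof}
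For $\gamma=0$, the right side of \eqref{B2} equals
\[
-\ip{\eps a+z}w-\ip nw-\frac1{2\theta}(\|e\|^2+\|n\|^2).
\]
The terms containing $n$ sum to at most $\frac\theta2\|w\|^2$. Substituting $w=v-e$ and $z=\theta v-e$, we get the upper bound
\[
-\frac\theta2\|v\|^2-\eps\ip av+\ip{v+\eps a}e-\frac{2-\eps^2}{2\theta}\|e\|^2
\le-\frac\theta2\|v\|^2-\eps\ip av+\frac{\theta\|v+\eps a\|^2}{2(2-\eps^2)} .
\]
It remains to expand the square and use $\|a\|\le\|v\|$.
\end{proof}

\subsection{Monotone Mappings}
For monotone mappings, constraints do not shrink the parameter region of Theorem~\ref{uncon}. Gains close to $1$ are the delicate case. There, the storage function also contains a cross term of indefinite sign.

\begin{thm}\label{mono}
System \eqref{sys} solves every solvable {\rm VI}$(K,F)$ with a monotone $L$-Lipschitz mapping if and only if $\kappa>1$ and $\alpha L<1$. In that case, it has a storage function for each such VI, and every trajectory converges to a point of $E$.
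\end{thm}
\begin{proof}
Necessity follows from Theorem~\ref{uncon}. Let $\kappa>1$ and $\ell<1$, so that $c_0>0$. By Lemma~\ref{storage}, it suffices to find a storage function.

\noindent{\it Case $\kappa\ge3/2$.} We have $1-2\eps^2\ge1/9$ and $\ip av\ge0$. By Lemma~\ref{large}, $U_0$ is a storage function.

\noindent{\it Case $1<\kappa<3/2$.} Define
\[
W=U_{\eps^2}+\frac\eps2\big(\|v\|^2-\ip e{e_-}\big).
\]
We have $\|v\|^2+\|w\|^2\ge\frac12\|e\|^2$ and $\ip e{e_-}\le\frac12\|e\|^2+2\|u\|^2$. As $\theta<1/3$, it follows that $W\ge\frac\eps2(\frac1\theta-2)\|u\|^2\ge\frac\eps2\|u\|^2$.

Let $\hat a=a+2\dot n_p$ and $\hat b=b+2\dot n_q$. The inequalities in Lemma~\ref{facts}(c) can be written as
\begin{equation}\label{reflect}
4\ip{\dot n_p}v\ge\|\hat a\|^2-\|a\|^2,\qquad 4\ip{\dot n_q}v\ge\|\hat b\|^2-\|b\|^2 .
\end{equation}
From $e_-=u-\Delta$, $e_+=e_-+2n$ and $v=-f(y)-n_q$, we obtain
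\[
\dot e_-=\dot u+a-b,\qquad \dot e_+=\dot u+\hat a-\hat b,\qquad \dot v=-b-\dot n_q .
\]
Since $2e=e_-+e_+$, we also have $\frac d{dt}\ip e{e_-}=2\ip{\dot e_-}e-\frac12\ip{\dot e_-}{e_+}+\frac12\ip{\dot e_+}{e_-}$. Therefore,
\begin{align*}
\frac d{dt}(W-U_{\eps^2})={}&-\eps\ip{b+\dot n_q}v-\ip{z+\eps a-\eps b}e+\frac12\ip zn\\
&+\frac\eps4\ip{a-b}{e_+}-\frac\eps4\ip{\hat a-\hat b}{e_-}.
\end{align*}
Add \eqref{B2} with $\gamma=\eps^2$, and use $w+e=v$ and $1-\eps^2=\theta+\eps\theta$. After dropping the term $-\eps\ip bw\le0$, we have
\begin{align*}
\D W+c_0\|u\|^2\le{}&-\ip{\eps a+z}v-(\theta+\eps\theta)\ip nv-\eps\theta\ip{\dot n_q}v+\frac12\ip zn\\
&-\frac{1+\theta}{4\theta}\|e_-\|^2-\frac\eps{4\theta}\|e_+\|^2+\frac\eps4\ip{a-b}{e_+}-\frac\eps4\ip{\hat a-\hat b}{e_-}.
\end{align*}
Put $r_\pm=e_\pm-\theta v$, so that $z=-\frac12(r_++r_-)$ and $n=\frac12(r_+-r_-)$. Note that $-\ip{z+\theta n}v=-\theta\|v\|^2+\ip{e-\theta n}v$. Completing the squares by means of \eqref{convex}, we rewrite the preceding inequality as
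\begin{equation}\label{M1}
\begin{split}
\D W+c_0\|u\|^2\le{}&-\frac\theta2\|v\|^2-\frac{1+\theta}{4\theta}\|r_-\|^2-\frac\eps{4\theta}\|r_+\|^2\\
&+\frac18\big(\|r_-\|^2-\|r_+\|^2\big)-\eps\theta\ip nv+R,
\end{split}
\end{equation}
where
\[
R=\frac\eps4\Big(\ip a{r_+-4v}-\ip b{r_+}-\ip{\hat a}{r_-}+\ip{\hat b}{r_-}\Big)-\frac{\eps\theta}2\ip{\dot n_p+\dot n_q}v .
\]
By monotonicity, $\ip a{r_+-4v}\le\ip a{r_++2\theta^2v}$. We then apply $\ip gh\le\frac\theta2\|g\|^2+\frac1{2\theta}\|h\|^2$ to each of the four products in parentheses, and \eqref{reflect} to the last term. The terms $\|\hat a\|^2$ and $\|\hat b\|^2$ cancel, leaving
\begin{equation}\label{M2}
R\le\frac{\eps\theta}4(\|a\|^2+\|b\|^2)+\frac\eps{4\theta}(\|r_+\|^2+\|r_-\|^2)+\frac{\eps\theta}2\ip{r_+}v+\frac{\eps\theta^3}2\|v\|^2 .
\end{equation}
By Lemma~\ref{facts}(b),
\begin{equation}\label{M3}
\frac{\eps\theta}4(\|a\|^2+\|b\|^2)\le\frac{\eps\theta}2\|v\|^2+\frac\theta2\ip vz+\frac\delta4\|z\|^2 .
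\end{equation}
Combining \eqref{M1}--\eqref{M3} gives
\[
\D W+c_0\|u\|^2\le-\frac{1-\eps\theta}2\theta^2\|v\|^2+\frac\theta4\ip v{(2\eps-1)r_--r_+}-\frac38\|r_-\|^2-\frac18\|r_+\|^2+\frac\delta4\|z\|^2 .
\]
Here $\eps\theta\le\frac14$ and $|2\eps-1|\le1$. Moreover, $\delta<\frac12$ implies $\frac\delta4\|z\|^2\le\frac1{16}(\|r_-\|^2+\|r_+\|^2)$. Thus,
\begin{align*}
\D W+c_0\|u\|^2&\le-\frac38\theta^2\|v\|^2+\frac\theta4\|v\|(\|r_-\|+\|r_+\|)-\frac5{16}\|r_-\|^2-\frac1{16}\|r_+\|^2\\
&\le\Big(-\frac38+\frac1{20}+\frac14\Big)\theta^2\|v\|^2=-\frac3{40}\theta^2\|v\|^2 .
\end{align*}
Hence, $W$ is a storage function.
\end{proof}

\subsection{Non-monotone Mappings}
The threshold $\kappa=1$ holds without monotonicity in Theorem~\ref{uncon}, and with constraints in Theorem~\ref{mono}. We now show that it moves when both difficulties are present. We start with sufficient conditions.

\begin{thm}\label{minty}
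There is an absolute constant $C_0>0$ with the following property. Let $\ell=\alpha L<1$, and let at least one of the following conditions hold:
\[
{\rm(a)}\ \ \kappa\ge4,\qquad{\rm(b)}\ \ \kappa\ge\frac1{1-\ell},\qquad{\rm(c)}\ \ \kappa\ge1+\ell+C_0\ell^3 .
\]
Then \eqref{sys} has a storage function, so it solves {\rm VI}$(K,F)$ whenever a Minty solution exists.
\end{thm}
\begin{proof}
(a) For $\eps\le1/4$, we have $\theta(1-2\eps^2)\ge\frac{21}{32}$ and $2\eps(1+\eps\theta)\le\frac{20}{32}$. Since $\ip av\ge-\|v\|^2$, Lemma~\ref{large} shows that $U_0$ is a storage function.

\noindent(b) Using $u-v=d-w$ and $z=\theta v-u+d$, we write \eqref{B1} with $\gamma=0$ as
\begin{equation}\label{B3}
\D W_0\le-\ip{\eps a+\theta v+\Delta}w+\ip nd-\ip ue .
\end{equation}
Let $W=W_0+\frac{\eps\theta}2\|u\|^2$. Since $\ip nd-\ip\Delta w=\ip\Delta{u-v}-\|d\|^2$, we get
\[
\D W\le-\eps\ip aw-\theta\ip vw+\ip\Delta{u-v}-\|d\|^2-(1+\theta)\ip ue+\theta^2\ip uv .
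\]
Condition (b) means that $\ell\le\theta$. Hence,
\begin{align*}
-\eps\ip aw&\le\frac{\eps\theta}2(\|v\|^2+\|w\|^2)=\eps\theta\ip vw+\frac{\eps\theta}2\|e\|^2,\\
\ip\Delta{u-v}&\le\frac12\|u\|^2+\frac{\theta^2}2\|u-v\|^2 .
\end{align*}
We also have $2\ip ue=\|u\|^2+\|e\|^2-\|d\|^2$ and $\|v\|^2-2\ip vw=\|e\|^2-\|w\|^2$. These relations give
\[
\D W\le-\frac12\big(\theta^2\|w\|^2+\|e\|^2+\eps\theta\|u\|^2+\eps\|d\|^2\big).
\]
As $v=w+e$, the function $W$ is a storage function.

\noindent(c) By (b), we may assume that $1+\ell\le\kappa\le1/(1-\ell)$, i.e., $\theta\le\ell\le\delta$. Suppose first that $\ell\le1/8$, so that $\kappa\le8/7$. Since $\dot u=\delta w-e$, relation \eqref{B3} gives
\[
\D\Big(W_0-\frac12\|u\|^2\Big)\le-\eps\ip{a+\delta v}w-\ip{\Delta+\delta u}w+\ip nd .
\]
Using $w=\eps\dot y$ and $\dot y-v=\dot u$, we bound the first two terms by
\begin{align*}
-\eps\ip{a+\delta v}w&\le\eps^2\Big(\frac{\|a\|^2}{2\delta}+\frac\delta2\|\dot y\|^2-\delta\ip v{\dot y}\Big)\le\eps^2\Big(\frac\delta2\|\dot u\|^2-\frac{\delta^2-\ell^2}{2\delta}\|v\|^2\Big),\\
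-\ip{\Delta+\delta u}w&\le\delta\|u\|\|w\|-\delta\ip uw\le\frac12\|u-\delta w\|^2=\frac12\|d-\dot u\|^2 .
\end{align*}
Let $\xi=u-\theta v$. Then $\dot u=\kappa(d-\xi)$, and
\[
\max\{\|d\|,\|n\|\}\le\ell\|\xi\|+\ell^2\|v\|,\qquad \|\dot u\|\le2(\|\xi\|+\ell^2\|v\|),\qquad\|b\|\le2\ell(\|\xi\|+\|v\|).
\]
Consequently, for an absolute constant $C_1$,
\begin{equation}\label{C1}
\D\Big(W_0-\frac12\|u\|^2\Big)\le-\frac{\delta-\ell}4\|v\|^2+C_1(\|\xi\|^2+\ell^4\|v\|^2).
\end{equation}
It remains to control $\xi$. By Young's inequality,
\[
\ip\xi{\dot\xi}=\ip\xi{\kappa(d-\xi)-\theta\dot v}
\le-\frac78\|\xi\|^2+2\ell^2\|\xi\|\|v\|+\ell\|\xi\|\|\dot v\|
\le-\frac12\|\xi\|^2+8\ell^4\|v\|^2+\ell^2\|\dot v\|^2 .
\]
By Lemma~\ref{facts}(c), $\ip{b+\dot v}{v+\dot v}=-\ip{\dot n_q}{\dot q}\le0$, which implies
\[
\frac d{dt}\|v\|^2\le-\|\dot v\|^2+\|b\|^2+2\|b\|\|v\| .
\]
Thus, the function $G=\frac12\|\xi\|^2+\ell^2\|v\|^2$ satisfies $\dot G\le-\frac12\|\xi\|^2+C_2\ell^3(\|\xi\|^2+\|v\|^2)$ with an absolute constant $C_2$.

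Fix $\ell_0\in(0,1/8]$ with $C_2\ell_0^3\le1/4$. Let $M=4C_1+8$ and $W=W_0-\frac12\|u\|^2+MG$. For $\ell\le\ell_0$, relation \eqref{C1} yields
\[
\D W\le-\|\xi\|^2-\Big(\frac{\delta-\ell}4-(C_1+MC_2)\ell^3\Big)\|v\|^2 .
\]
From $u=\xi+\theta(w+e)$ and $\|e\|\le2\|u\|$, we get $\frac34\|u\|\le\|\xi\|+\frac18\|w\|$. Hence $\|u\|^2\le4\|\xi\|^2+\frac\eps2\|w\|^2$, and so $W\ge\frac12\|u\|^2$.

Choose $C_0>\max\{4(C_1+MC_2),\,3\ell_0^{-3}\}$. If $\ell\le\ell_0$, then $W$ is a storage function under (c). If $\ell>\ell_0$, then (c) implies (a).
\end{proof}

The next result shows that the term $1+\ell$ in (c) cannot be lowered. We construct a trajectory that turns slowly inside a thin cone while the normal forces push it away from the apex.

\begin{thm}\label{spiral}
For each $\ell=\alpha L\in(0,1)$ there is $\kappa_0(\ell)>1+\ell$ with the following property. For every $\kappa\in(0,\kappa_0(\ell))$, there are a circular cone $K\subset\R^3$ and an $L$-Lipschitz mapping $F$ on $K$ such that:
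\begin{itemize}
\item[(a)] $F(0)=0$ and $\ip{F(x)}x\ge c\|x\|^2$ on $K$ for some $c>0$, so $0$ is the unique solution and is a Minty solution;
\item[(b)] \eqref{sys} has exponentially growing trajectories that start arbitrarily close to $(0,0)$.
\end{itemize}
\end{thm}
\begin{proof}
For $\mu>0$, define
\begin{equation}\label{Gamma}
\chi=\frac{\mu\theta}{1+2\mu},\qquad \Gamma(\mu,\kappa)=\eps(1+\mu-\kappa)(1-\chi)+\frac\mu2\chi^2 .
\end{equation}
Since $\chi<1$, and $\chi\neq0$ when $\kappa\ne1$, we have $\Gamma(\ell,\kappa)>0$ for $0<\kappa\le1+\ell$. By continuity, this remains true on an interval $(0,\kappa_0(\ell))$ with $\kappa_0(\ell)>1+\ell$. Fix $\kappa$ in this interval, and fix $\mu\in(0,\ell)$ with $\Gamma(\mu,\kappa)>0$.

\noindent{\it The mapping.} Identify $\R^3$ with $\mathbb C\times\R$. For $\tau,\eta>0$ and $A=\mu+i\beta$ with $\beta\in\R$, let
\[
K=\{(\phi,h)\mid|\phi|\le\tau h\},\qquad f(\phi,h)=\Big(-A\phi,\ \mu\frac{|\phi|^2}h+\eta h\Big),\qquad f(0)=0 .
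\]
Then $\ip{f(x)}x=\eta h^2\ge\eta\|x\|^2/(1+\tau^2)$, so $F=f/\alpha$ satisfies (a). The Lipschitz constant of $f$ on $K$ is at most
\begin{equation}\label{lip}
|A|+\mu(2\tau+\tau^2)+\eta .
\end{equation}

\noindent{\it Spiral trajectories.} Let $s=\lambda+i\omega$ with small real $\lambda,\omega$, and let $\Lambda_t(\phi,h)=(\exp(st)\phi,\exp(\lambda t)h)$. The maps $\Lambda_t$ preserve $K$ and commute with $f$ and $\Pi_K$. For $Z\in\mathbb C$ near $1$, put $X=1/(1+s)$ and $Y=Z/(1+\eps s)$, and consider the following points of $K$:
\[
q_0=\Big(1,\frac1\tau\Big),\quad p_0=\Big(Z,\frac{|Z|}\tau\Big),\quad x_0=\Big(X,\frac1{\tau(1+\lambda)}\Big),\quad y_0=\Big(Y,\frac{|Z|}{\tau(1+\eps\lambda)}\Big).
\]
They satisfy $\frac d{dt}\Lambda_tx_0=\Lambda_t(q_0-x_0)$ and $\eps\frac d{dt}\Lambda_ty_0=\Lambda_t(p_0-y_0)$. The outward normals to $K$ at $p_0$ and $q_0$ are the nonnegative multiples of $(Z,-\tau|Z|)$ and $(1,-\tau)$. Therefore, $(\Lambda_tx_0,\Lambda_ty_0)$ is a trajectory of \eqref{sys} if, for some $\nu_p,\nu_q\ge0$,
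\[
x_0-f(x_0)=p_0+\nu_p(Z,-\tau|Z|),\qquad x_0-f(y_0)=q_0+\nu_q(1,-\tau).
\]
In coordinates, these equations are
\begin{align}
(1+A)X&=(1+\nu_p)Z,\label{S1}\\
X+AY&=1+\nu_q,\label{S2}\\
\frac{1-\eta}{1+\lambda}-\tau^2\mu(1+\lambda)|X|^2&=(1-\tau^2\nu_p)|Z|,\label{S3}\\
\frac1{1+\lambda}-\frac{\eta|Z|}{1+\eps\lambda}-\tau^2\mu(1+\eps\lambda)\frac{|Y|^2}{|Z|}&=1-\tau^2\nu_q .\label{S4}
\end{align}
We regard them as six real equations for $(\lambda,\beta,Z,\nu_p,\nu_q)$ with parameters $(\omega,\tau^2,\eta)$. When the parameters vanish, $(0,0,1,\mu,\mu)$ is a solution.

The Jacobian with respect to the unknowns is invertible at this point. Indeed, let primes denote the components of a vector in its kernel. Equations \eqref{S4} and \eqref{S3} give $\lambda'=\operatorname{Re}Z'=0$. The imaginary parts of \eqref{S1} and \eqref{S2} give $\beta'=(1+\mu)\operatorname{Im}Z'=-\mu\operatorname{Im}Z'$, so $\beta'=Z'=0$. Their real parts then give $\nu_p'=\nu_q'=0$. By the implicit function theorem, the solution extends smoothly to all small parameter values.

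\noindent{\it The sign of $\lambda$.} Let $\tau^2=\eta=0$. Then $\lambda=0$ and $Z=\exp(i\psi)$ for a real $\psi=O(\omega)$. The imaginary parts of \eqref{S1} and \eqref{S2} are
\[
\beta=(1+\mu)(\omega+\psi)+O(\omega^2),\qquad \beta=\omega-\mu(\psi-\eps\omega)+O(\omega^2),
\]
so $\psi=-\chi\omega+O(\omega^2)$. Hence,
\[
1-\operatorname{Re}Y=\frac{\eps^2+(\eps+\chi)^2}2\,\omega^2+O(\omega^3),\qquad \operatorname{Im}(X\bar Y)=(\chi-\theta)\omega+O(\omega^2).
\]
Differentiating \eqref{S4} at $(\omega,0,0)$ gives $\partial\lambda/\partial(\tau^2)=\nu_q-\mu|Y|^2$. Multiply \eqref{S2} by $\bar Y$, take real parts, and use $1-X=i\omega X$. This gives
\begin{align*}
\frac{\partial\lambda}{\partial(\tau^2)}&=\nu_q(1-\operatorname{Re}Y)+\omega\operatorname{Im}(X\bar Y)\\
&=\Big(\frac\mu2\big(\eps^2+(\eps+\chi)^2\big)+\chi-\theta\Big)\omega^2+O(\omega^3)=\Gamma(\mu,\kappa)\,\omega^2+O(\omega^3),
\end{align*}
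where the last equality uses $(1+2\mu)\chi=\mu\theta$.

Choose first $\omega>0$, then $\tau>0$, and then $\eta>0$ sufficiently small. We obtain $\lambda>0$ and $\nu_p,\nu_q>0$, and the bound \eqref{lip} is less than $\ell$. The resulting trajectory grows like $\exp(\lambda t)$. Its positive multiples are also trajectories, which proves (b).
\end{proof}

For $0<\ell<1$, define the \emph{critical gain} $\kappa^*(\ell)$ as the infimum of the numbers $\bar\kappa$ with this property: for all $\kappa>\bar\kappa$, system \eqref{sys} solves every VI that has a Minty solution and for which $\alpha F$ is $\ell$-Lipschitz. Theorems~\ref{minty} and~\ref{spiral} give the following.

\begin{cor}\label{critical}
For all $\ell\in(0,1)$, we have $1+\ell<\kappa^*(\ell)\le\min\{4,\ (1-\ell)^{-1},\ 1+\ell+C_0\ell^3\}$.
\end{cor}

\subsection{Fixed-time Stability}
Following \cite{agn}, let $S=\|F^{\rm nat}(x)\|^2+\|x-y\|^2$ and $0<\zeta<\frac12$. Put $\rho=S^{1/2}+S^{\zeta-1/2}$ if $S>0$, and $\rho=0$ otherwise. The scaled system is
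\begin{equation}\label{scaled}
\dot y=\rho\,\kappa\,(p-y),\qquad\dot x=\rho\,(q-x).
\end{equation}
The set $E$ is \emph{fixed-time stable} \cite{polyakov} if it is Lyapunov stable and there is $T<\infty$ such that every trajectory lies in $E$ for all $t\ge T$.

Scaling does not change the orbits outside $E$, so it cannot repair the examples in Theorems~\ref{uncon} and~\ref{spiral}. Above the thresholds, we use an error bound of the kind that gives linear convergence of the discrete method \cite{tseng}.

\begin{assum}\label{eb}
The set $\Sol(K,F)$ is nonempty, compact, and consists of Minty solutions. There is $\sigma>0$ such that $\dist(x,\Sol(K,F))\le\sigma\|F^{\rm nat}(x)\|$ for all $x\in K$.
\end{assum}

\begin{thm}\label{fxts}
Let Assumption~\ref{eb} hold, and let $\kappa>1$ and $\alpha L<1$. Suppose that $K=\R^m$, or $F$ is monotone, or one of the conditions (a)--(c) of Theorem~\ref{minty} holds. Then the trajectories of \eqref{sys} approach $E$ at a common exponential rate. Moreover, \eqref{scaled} has a unique forward trajectory from every point of $K\times K$, and $E$ is fixed-time stable for \eqref{scaled}.
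\end{thm}
\begin{proof}
In each case a storage function exists. Take $\widetilde W$ from Lemma~\ref{storage}(b), and set
\[
V=\frac12\dist^2(x,\Sol(K,F))+\widetilde W .
\]
Since $F^{\rm nat}(x)=-(v+d)$, the function $S$ is bounded above and below by constant multiples of $\|u\|^2+\|v\|^2$. By Lipschitz continuity and the error bound, it is also comparable to $\dist^2((x,y),E)$. As $f$ is bounded on $\Sol(K,F)$, we have $\|n_p\|+\|n_q\|\le C(1+\sqrt S)$. Therefore,
\begin{equation}\label{VS}
V\le C\Phi,\qquad cS\le V\le C(S+\sqrt S).
\end{equation}

Consider a trajectory of \eqref{sys} and a time $t>0$ at which the derivatives exist. Let $x^*$ be a solution nearest to $x(t)$. The function $\frac12\|x-x^*\|^2+\widetilde W$ majorizes $V$ and equals it at time $t$, so their derivatives agree there. Since $x^*$ is a Minty solution, $\dot V\le-c\Phi$. By \eqref{VS}, $\dot V\le-cV$, which proves the first claim.

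The field in \eqref{scaled} has norm at most $C(S+S^\zeta)$. It is thus continuous, and it is locally Lipschitz outside $E$. From a point outside $E$, its solution is a reparametrization of the trajectory of \eqref{sys} on a maximal interval $[0,T_0)$. On this interval, $V>0$ and $\dot V\le-c\rho V$.

By \eqref{VS}, $\rho\ge cV^{\zeta-1/2}$. If $V\ge1$, then \eqref{VS} also gives $S\ge cV$, and so $\rho\ge cV^{1/2}$. If $V\le1$, then $V^{1/2}\le V^{\zeta-1/2}$. Hence, for some $c_1>0$ independent of the trajectory,
\[
\dot V\le-c_1\big(V^{3/2}+V^{1/2+\zeta}\big),\qquad
T_0\le\frac1{c_1}\int_0^\infty\frac{dr}{r^{3/2}+r^{1/2+\zeta}}\le\frac1{c_1}\Big(2+\frac2{1-2\zeta}\Big).
\]
By Lemma~\ref{storage}(a), the solution tends to a point of $E$ as $t\to T_0$, and we continue it as a constant. No solution can leave $E$, because $V$ decreases whenever it is positive. This proves forward uniqueness. Lyapunov stability follows from \eqref{VS} and the monotonicity of $V$.
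\end{proof}

\section{Discussion}\label{disc}
We first give a class of problems for which the gain decides whether the dynamics converges.

\begin{exmp}\normalfont
Let $K$ be a polytope, and let $F$ be affine and monotone. This includes every zero-sum matrix game. The mapping $F^{\rm nat}$ is piecewise affine. By Robinson's theorem \cite{robinson}, the distance to its zero set is at most a constant times $\|F^{\rm nat}(x)\|$ whenever this norm is sufficiently small. Since $K$ is compact, Assumption~\ref{eb} holds. Thus, $E$ is fixed-time stable for \eqref{scaled} whenever $\kappa>1$ and $\alpha L<1$. For $\kappa=1$ this fails even in the game of matching pennies. There, Proposition~\ref{collapse} gives circular orbits around the equilibrium.
\end{exmp}

The gain also improves the guarantee of \cite{agn} when the solution $x^*$ is unique. In that case, \cite[Assumption 1]{agn} implies $\ip{F(y)}{y-x^*}\ge\eta\|y-x^*\|^2$ on $K$. The decay exponent obtained in \cite{agn} is at most $\eta^2/(2L^2)$.

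\begin{prop}
Suppose that $x^*\in K$ satisfies $\ip{F(y)}{y-x^*}\ge\eta\|y-x^*\|^2$ on $K$, where $0<\eta\le L$. Let $\kappa=2$ and $\alpha=1/(2L)$. Then every trajectory of \eqref{sys} satisfies $\|x(t)-x^*\|^2+\|u(t)\|^2=O(\exp(-c\eta t/L))$ with an absolute constant $c>0$.
\end{prop}
\begin{proof}
Theorem~\ref{minty}(b) and Lemma~\ref{storage}(b) provide $\widetilde W$ with absolute constants. The function $V=\frac12\|x-x^*\|^2+\widetilde W$ satisfies $V\le\|y-x^*\|^2+C\Phi$ and $\dot V\le-\frac\eta{2L}\|y-x^*\|^2-c\Phi$. Hence, $\dot V\le-c(\eta/L)V$.
\end{proof}

When there are several solutions, \cite[Assumption 1]{agn} is imposed only at a nearest solution and does not require a Minty solution. Our results do not cover that setting in general.

\section{Conclusion}\label{concl}
The Korpelevich system with equal speeds lies on the boundary of the parameter region where prediction works. For solvable monotone VIs, and for unconstrained VIs with a Minty solution, this region is exactly $\{\kappa>1,\ \alpha L<1\}$. For constrained VIs with a Minty solution, the critical gain is $1+\alpha L+O((\alpha L)^3)$ and is strictly larger than $1+\alpha L$. We have not determined its exact value, and we have not analyzed discretizations of \eqref{sys} or \eqref{scaled}.

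\begin{thebibliography}{99}
\bibitem{antipin} A.~S. Antipin. Feedback-controlled saddle gradient processes. \emph{Automation and Remote Control}, 55, 1994.
\bibitem{agn} S.~Arefizadeh, K.~Garg, and A.~Nedi\'c. On fixed-time stability of continuous dynamics for non-monotone variational inequalities. arXiv:2606.21573, 2026.
\bibitem{bot} R.~I. Bo\c{t}, E.~R. Csetnek, and P.~T. Vuong. The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. \emph{European Journal of Operational Research}, 287, 2020.
\bibitem{fp} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{fuk} M.~Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. \emph{Mathematical Programming}, 53, 1992.
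\bibitem{gadjov} D.~Gadjov and L.~Pavel. On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information. arXiv:2104.11096, 2021.
\bibitem{garg} K.~Garg, M.~Baranwal, R.~Gupta, and M.~Benosman. Fixed-time stable proximal dynamical system for solving MVIPs. arXiv:1908.03517, 2019.
\bibitem{hsieh} Y.-G. Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. In \emph{NeurIPS}, 2020.
\bibitem{korp} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Matecon}, 12, 1976.
\bibitem{kg} S.~Krila\v{s}evi\'c and S.~Grammatico. An extremum seeking algorithm for monotone Nash equilibrium problems. arXiv:2109.07975, 2021.
\bibitem{liang} X.-B. Liang. On the analysis of a recurrent neural network for solving nonlinear monotone variational inequality problems. \emph{IEEE Transactions on Neural Networks}, 13, 2002.
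\bibitem{polyakov} A.~Polyakov. Nonlinear feedback design for fixed-time stabilization of linear control systems. \emph{IEEE Transactions on Automatic Control}, 57, 2012.
\bibitem{robinson} S.~M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Mathematical Programming Study}, 14, 1981.
\bibitem{tseng} P.~Tseng. On linear convergence of iterative methods for the variational inequality problem. \emph{Journal of Computational and Applied Mathematics}, 60, 1995.
\bibitem{xia} Y.~Xia, H.~Leung, and J.~Wang. A projection neural network and its application to constrained optimization problems. \emph{IEEE Transactions on Circuits and Systems I}, 49, 2002.
\end{thebibliography}

\appendix
\section{Proofs of Auxiliary Results}
\subsection{Proof of Lemma~\ref{facts}}\label{apfacts}
\begin{proof}
(a) Subtracting the definitions of $n_p$ and $n_q$ gives $\Delta=d+n$. By \eqref{normal}, $\ip nd\ge0$. Hence, $\|d-n\|^2\le\|d\|^2+\|n\|^2\le\|d+n\|^2\le\ell^2\|u\|^2$.

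\noindent(b) Apply the Lipschitz and monotonicity inequalities to the pairs $x(t+h),x(t)$ and $y(t+h),y(t)$. Pass to the limit in the difference quotients, and use $\dot y=v+\kappa z=\kappa w$.

\noindent(c) By \eqref{normal}, $\ip{n_p(t+h)-n_p(t)}{p(t+h)-p(t)}\ge0$. Dividing by $h^2$ and letting $h\to0$ gives $\ip{\dot n_p}{\dot p}\ge0$. The identity follows by differentiating $p+n_p=x-f(x)$. The argument for $q$ is the same.

\noindent(d) For $t>0$, the function $s\mapsto\ip{n_p(t)}{p(s)}$ has a maximum at $s=t$, so $\ip{n_p}{\dot p}=0$. Therefore, $\dot P=\ip{\dot n_p}w-\ip{n_p}{\dot y}=\ip{\dot n_p}w-\kappa P$. The formula for $\dot Q$ follows in the same way.
\end{proof}

\subsection{Proof of Lemma~\ref{storage}}\label{apstorage}
\begin{proof}
(a) Let $W$ be a storage function, and let $x^*$ be a Minty solution. The function $\frac12\|x-x^*\|^2+W$ has derivative at most $-c(\|u\|^2+\|v\|^2)$. Since $W\ge c\|u\|^2$, the trajectory is bounded and $\|u\|^2+\|v\|^2$ is integrable on $[0,\infty)$. Along a bounded trajectory this integrand is Lipschitz in $t$, so it tends to $0$. Every cluster point thus has $u=v=0$, i.e., it is a point $(\bar x,\bar x)\in E$.

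If $\bar x$ is a Minty solution, then $\frac12\|x-\bar x\|^2+W$ is nonincreasing. It tends to $0$ along a sequence of times, because $W$ is continuous and vanishes on $E$. Hence, the trajectory converges to $(\bar x,\bar x)$.

\noindent(b) By Lemma~\ref{facts}(a)--(c), the vectors $w$, $\dot n_p$, $\dot n_q$ and $\dot v$ have norm at most $C(\|u\|+\|v\|)$, with $C$ depending only on $\ell$ and $\kappa$. By Lemma~\ref{facts}(d),
\[
\frac d{dt}\big(P+Q+\|v\|^2\big)\le-\kappa P-Q+C(\|u\|^2+\|v\|^2).
\]
Thus, $\widetilde W=W+\tau(P+Q+\|v\|^2)$ has the stated properties for sufficiently small $\tau>0$.
\end{proof}

\end{document}
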